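# Near-optimal symplectic model reduction based on a symplectic Johnson–Lindenstrauss lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symplectic autoencoders compress Hamiltonian data while preserving the symplectic form. Their universal approximation theory starts from a given symplectic embedding and does not say how many latent variables a general data set needs. In this paper we answer this question, up to a small factor, for well-conditioned autoencoders. Consider any compact set of unit diameter and metric entropy $H(\varepsilon)$ in a phase space of large dimension. We construct a symplectic autoencoder with six shears, absolute Lipschitz constants, reconstruction error $O(\varepsilon)$, and latent dimension
$$O\big((H(\varepsilon)+\log\tfrac1\varepsilon)(\log\log\tfrac1\varepsilon)^6\big).$$
When the entropy grows like a power, this is optimal up to the double logarithm, even among Lipschitz autoencoders with no symplectic constraint. Moreover, bi-Lipschitz symplectic dynamics on the data are reproduced by a latent map with five shears. The main tool is a nonlinear Johnson–Lindenstrauss lemma that controls both distances and the symplectic areas of all polygons through the data.

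## 1. Introduction

A basic question in model reduction is how many latent variables are needed to represent a set of high-dimensional states to a given accuracy. For linear methods the answer is given by the Kolmogorov widths. For nonlinear methods one must also require stability, since even a curve can pass close to every point of a compact set. Cohen, DeVore, Petrova and Wojtaszczyk [7] showed that, in a Hilbert space, the best rates achievable by Lipschitz encoders and decoders are governed by the metric entropy of the set.

For Hamiltonian systems the reduction should also be symplectic. In the linear theory this costs little: the cotangent lift of Peng and Mohseni [19] enlarges a given subspace by only a constant factor, and randomized constructions are available [12]. However, linear methods can converge as slowly as $k^{-1/2}$ in the reduced dimension $k$ on wave problems [11].

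Nonlinear symplectic reduction was developed to overcome this barrier; see Buchfink et al. [4], Brantner and Kraus [3], and Chen et al. [6]. Recently, Feng et al. [10] introduced symplecticity-preserving autoencoders (SpAE) built from shears. Using a theorem of Turaev [22], they proved that the decoders approximate every smooth symplectic embedding on compact subsets of contractible domains. This does not determine the cost of the constraint, because a solution set need not lie on a low-dimensional symplectic submanifold. It also gives no bound on the bi-Lipschitz constant of the network, which [10] assumes in order to compare the training loss with the reconstruction error.

The argument of [7], a random projection followed by Lipschitz extension, does not carry over. A bi-Lipschitz symplectomorphism preserves the area of a finely sampled loop far more accurately than a random projection does. The defect is not easily repaired, because bounded area densities are in general not Jacobians of Lipschitz maps, or even sums of such Jacobians [5, 17, 21].

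Here we show that the cost of symplecticity is nevertheless small. We first prove a version of the Johnson–Lindenstrauss lemma [14] with the required control of areas. We then use it to construct a well-conditioned SpAE for an arbitrary compact set, together with a symplectic latent model. To our knowledge, these are the first entropy bounds for stable nonlinear symplectic reduction.

Section 2 introduces the discrete action and states the dimension reduction theorem. Section 3 states the results on reconstruction, optimality and latent dynamics. The proofs are in Section 4, and Section 5 lists what remains open.

## 2. Symplectic dimension reduction

We first identify the quantity that a well-conditioned symplectic map must preserve on a finite set. We then show that it can be preserved in low dimension. Throughout, $C$ and $c$ denote positive absolute constants.

### 2.1. Shears and discrete action

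For $x=(q,p)$ and $x'=(q',p')$, put $\omega(x,x')=q\cdot p'-p\cdot q'$. For a function $u$ on a set, write $\Delta u(x,y)=u(y)-u(x)$.

**Definition 2.1 (Action).** The *action* of a map $f=(Q,P):X\to\mathbb R^{2m}$ is
$$\alpha_f(x,y)=\omega(f(x),f(y)).$$
If $X$ is a subset of a Euclidean space, we write $\phi\sim_M\phi'$ when there is a function $h:X\to\mathbb R$ with
$$|\phi(x,y)-\phi'(x,y)-\Delta h(x,y)|\le M|x-y|^2\qquad\text{for all }x,y\in X .$$

The sum of $\alpha_f$ around a closed polygon is twice the symplectic area of the image polygon, while $\Delta h$ sums to zero. The action is bilinear in $(Q,P)$ and additive under direct sums: $\alpha_{f\oplus g}=\alpha_f+\alpha_g$.

**Lemma 2.1.** If $\varphi:\mathbb R^{2n}\to\mathbb R^{2n}$ is $C^1$, symplectic and $\Lambda$-Lipschitz, then $\alpha_\varphi\sim_{\Lambda^2}\alpha_{\rm id}$.

*Proof.* Let $\vartheta=q\cdot dp-p\cdot dq$. Then $\varphi^*\vartheta-\vartheta=dh$ for some $h$. The integral of $\vartheta$ over the segment $[x,y]$ is $\omega(x,y)$. Its integral over the image curve $\gamma$ is $\alpha_\varphi(x,y)+\int\omega(\gamma-\gamma(0),\dot\gamma)$, and the last term is at most $\Lambda^2|x-y|^2$ in absolute value. ∎

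For a single shear there is a converse with dimension-free constants.

**Lemma 2.2.** Let $X$ be a finite subset of a Euclidean space and let $M\ge1$. Suppose that $(Q,P),(Q,P'):X\to\mathbb R^{2m}$ are $M$-Lipschitz, that $|\Delta Q(x,y)|\ge|x-y|/M$, and that $\alpha_{(Q,P)}\sim_M\alpha_{(Q,P')}$. Then $P'=P+\nabla V(Q)$ for a smooth $V$ with $\|\nabla^2V\|\le9M^3$ on $\mathbb R^m$. The same holds with positions and momenta interchanged.

*Proof.* Put $W=P'-P$ and $\overline W(x,y)=\frac12(W(x)+W(y))$. Since $\alpha_{(Q,W)}=\Delta(Q\cdot W)-2\overline W\cdot\Delta Q$, there is a function $v$ on $X$ with $|\Delta v-\overline W\cdot\Delta Q|\le M^3|\Delta Q|^2$. Also $|\Delta W|\le2M^2|\Delta Q|$. With $M'=8M^3$ we obtain
$$|\Delta v-\overline W\cdot\Delta Q|\le\frac{M'}4|\Delta Q|^2-\frac1{4M'}|\Delta W|^2 .$$
By Wells' theorem ([24]; see [1, Theorem 3.4]), this inequality implies that there is a $C^1$ function $V$ with $M'$-Lipschitz gradient and $\nabla V(Q)=W$. Mollify $V$ at a sufficiently small scale. The resulting errors in the gradient on the finite set $Q(X)$ can be removed by adding arbitrarily small multiples of fixed bump functions. ∎

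### 2.2. Johnson–Lindenstrauss theorem for the action

**Theorem 2.1 (Symplectic Johnson–Lindenstrauss lemma).** Let $X\subset\mathbb R^{2n}$ consist of $N\ge2$ points with mutual distances in $[1,R]$, where $R\ge100$, and let $0<\delta\le1$. There are
$$k\le C\delta^{-2}\log(NR)\,(\log\log R)^6$$
and a map $f:X\to\mathbb R^{2k}$ such that $\alpha_f\sim_\delta\alpha_{\rm id}$ and
$$(1-\delta)|x-y|^2\le|f(x)-f(y)|^2\le(1+\delta)|x-y|^2\qquad(x,y\in X).$$

Thus the symplectic area of every closed polygon with vertices in $X$ changes by at most $\delta$ times the *sum of the squares* of its sides. A polygon with $M$ unit sides may enclose an area of order $M^2$, and this area changes by at most $\delta M$.

Nonlinearity is essential here. For each pair of basis vectors $e_i,e_j$ of $\mathbb R^{2n}$, put into $X$ the lattice points on the boundary of the square $[0,5n]e_i+[0,5n]e_j$. Then $N\le40n^3$ and all distances lie in $[1,10n]$. If $f$ is linear and $\alpha_f\sim_1\alpha_{\rm id}$, summing around the squares gives
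$$|\omega(fe_i,fe_j)-\omega(e_i,e_j)|\le \frac{2}{5n}.$$
The form $f^*\omega$ is then nondegenerate, so $k\ge n\ge(N/40)^{1/3}$.

## 3. Stable symplecticity-preserving autoencoders

### 3.1. Reconstruction of arbitrary data

We use the architecture of [10] with six layers. Given potentials $V_1,\dots,V_6:\mathbb R^n\to\mathbb R$, let
$$\mathcal S_i(q,p)=(q+\nabla V_i(p),p)\ \ (i\text{ odd}),\qquad \mathcal S_i(q,p)=(q,p+\nabla V_i(q))\ \ (i\text{ even}).$$
Let $\iota:\mathbb R^{2k}\to\mathbb R^{2n}$ pad positions and momenta with zeros. The decoder and encoder are
$$\sigma=\mathcal T\circ\iota,\qquad\sigma^+=\iota^\top\circ\mathcal T^{-1},\qquad\mathcal T=\mathcal S_6\circ\dots\circ\mathcal S_1 .$$
For a compact set $\mathcal K$, let $H(\varepsilon)$ be the logarithm of the largest number of points of $\mathcal K$ with mutual distances at least $\varepsilon$.

**Theorem 3.1 (Stable reconstruction).** There is an absolute constant $C_0$ with the following property. Let $\mathcal K\subset\mathbb R^{2n}$ be compact with diameter at most $1$, let $0<\varepsilon\le1/100$, and suppose that
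$$k\ge C_0\big(H(\varepsilon)+\log\tfrac1\varepsilon\big)\big(\log\log\tfrac1\varepsilon\big)^6,\qquad n\ge k\log\tfrac1\varepsilon. \tag{3.1}$$
Then there are smooth potentials with $\|\nabla^2V_i\|\le C_0$ on $\mathbb R^n$ such that
$$\sup_{x\in\mathcal K}|x-\sigma(\sigma^+(x))|\le C_0\,\varepsilon .$$

We call an SpAE with these Hessian bounds *stable*. Its maps $\mathcal T^{\pm1}$, $\sigma$ and $\sigma^+$ are globally $(1+C_0)^6$-Lipschitz. The second condition in (3.1) describes the regime $k\ll n$; if it fails, $n$ is already within a logarithmic factor of $k$.

For example, when $n$ is large, any $N$ snapshots can be reconstructed to relative accuracy $N^{-100}$ with $k=O(\log N(\log\log N)^6)$. Sigmoid and tanh networks with one hidden layer are dense in $C^2$ on compact sets [13]. The potentials can therefore be replaced by such networks, with essentially the same bounds on any prescribed bounded region.

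### 3.2. Comparison with unconstrained autoencoders

To state rates, we take $\mathcal K$ in the phase space $\ell_2\times\ell_2$, as for a Hamiltonian PDE. An SpAE then acts on the first $n$ pairs of coordinates, for some $n$, and discards the others. A *$\gamma$-Lipschitz autoencoder* with $m$ latent variables is any pair of $\gamma$-Lipschitz maps $E:\mathcal K\to\mathbb R^m$ and $D:\mathbb R^m\to\ell_2\times\ell_2$. Its error is $\sup_{\mathcal K}|x-D(E(x))|$.

**Theorem 3.2 (The cost of symplecticity).** Let $\mathcal K\subset\ell_2\times\ell_2$ be compact with diameter at most $1$, and let $\gamma\ge1$.

1. If a $\gamma$-Lipschitz autoencoder with $m\ge1$ latent variables has error at most $\varepsilon\le1/300$, then there is a stable SpAE with error at most $C\varepsilon$ and $k\le Cm\log(\gamma/\varepsilon)(\log\log\frac1\varepsilon)^6$.
2. If $H(\varepsilon)\asymp\varepsilon^{-1/s}$ as $\varepsilon\to0$, then stable SpAEs achieve error $O(k^{-s}(\log\log k)^{6s})$. Every $\gamma$-Lipschitz autoencoder with $2k$ latent variables has error at least $c_{\mathcal K,\gamma}k^{-s}$.
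3. If $H(\varepsilon)\le d\log\frac1\varepsilon$ for small $\varepsilon$, with $d\ge1$, then stable SpAEs achieve error $C\exp(-ck/(d\log^6k))$ for large $k$.

Part 3 covers every family of solutions that depends Hölder continuously on finitely many bounded parameters. This includes the discontinuous waves of [11], for which linear methods cannot improve on $k^{-1/2}$.

### 3.3. Latent dynamics

The same autoencoder, which depends only on $\mathcal K$, supports a symplectic model of any bi-Lipschitz symplectic evolution on the data.

**Theorem 3.3 (Stable prediction).** Let $\sigma,\sigma^+$ be the maps constructed in Theorem 3.1. Let $\varphi$ be a symplectomorphism of $\mathbb R^{2n}$ such that $\varphi^{\pm1}$ are $\Lambda$-Lipschitz. There is a composition $\psi$ of five smooth shears of $\mathbb R^{2k}$, whose potentials have Hessians bounded by $C_\Lambda$, such that
$$|\sigma(\psi^m(\sigma^+(x)))-\varphi^m(x)|\le C_\Lambda^m\,\varepsilon$$
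whenever $m\ge1$ and $x,\varphi(x),\dots,\varphi^m(x)\in\mathcal K$. The constant $C_\Lambda$ depends only on $\Lambda$.

If a Hamiltonian has Hessian bounded by $M$, we may take for $\varphi$ its flow over time $1/M$. The error at time $t=m/M$ is then at most $\varepsilon e^{CMt}$. Up to the constant $C$, this is the Gronwall bound for an $\varepsilon$-perturbation of the initial state in the full system.

## 4. Proofs

To prove Theorem 2.1, we apply a random projection and represent its action defect by a map with small Lipschitz constant but uncontrolled dimension. We project that map in turn and repeat. After about $\log\log R$ rounds, the defect is small enough to be removed in low dimension at the cost of a factor $\log R$. Both correction steps are obtained by duality from estimates for Markov chains. This follows Ball's approach to Lipschitz extension [2], although here the chains are not reversible.

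### 4.1. Preliminaries

We use three known estimates.

**(P)** [20, Theorem 3.4] Let $D_1,\dots,D_t$ be martingale differences in a Euclidean space, with $|D_i|\le a$ and conditional second moments summing to at most $v$. Then
$$\mathbb P\big(|\textstyle\sum_i D_i|\ge y\big)\le2\exp\big(-y^2/(2v+2ay/3)\big).$$

**(G)** [15, Theorem 1.4] Let $A$ have $k$ rows and independent $N(0,1/k)$ entries. Let $\Omega$ lie in the ball of radius $2$, and let $w(\Omega)=\mathbb E\sup_{a\in\Omega}g\cdot a$ be its Gaussian width. With probability at least $1-e^{-s^2}$,
$$\sup_{a\in\Omega}\big||Aa|-|a|\big|\le C(w(\Omega)+s)/\sqrt k .$$

**(J)** [14] Let $\Pi$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace of $\mathbb R^m$. For fixed $a\neq0$, the ratio $m|\Pi a|^2/(k|a|^2)$ lies in $[0.9,1.1]$ with probability at least $1-2e^{-ck}$.

Fix a finite connected simple graph with vertex set $Y$, $|Y|\ge2$, and diameter at most $2^\nu$, where $\nu\ge2$ is an integer. Put
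$$\ell=\lfloor\log_2\nu\rfloor+1,\qquad L=\nu+\log|Y| .$$
Let $\|\Delta F\|$ denote the maximum of $|\Delta F|$ over edges. We write $\phi\approx_M\phi'$ if $|\phi-\phi'-\Delta h|\le M$ on all oriented edges for some $h:Y\to\mathbb R$.

A *circulation* is a probability measure $\pi$ on oriented edges such that $\sum_v\pi_{uv}=\sum_v\pi_{vu}$ for all $u$. We write $\pi(\phi)=\sum\pi_{uv}\phi(u,v)$.

**Lemma 4.1 (Duality).** Let $\mathcal W$ be a convex set of pairs $(\phi,s)$ of functions on oriented edges, with $\phi$ antisymmetric and $s$ symmetric, and let $M>0$. Suppose that for each circulation $\pi$ some pair satisfies $\pi(\phi+s)\le M$. Then some pair satisfies $|\phi-\Delta h|+s\le2M$ on all edges, for a suitable $h$.

*Proof.* Since both orientations of each edge occur, it suffices to obtain $\phi+s-\Delta h<2M$. If this is impossible, separate the convex set of all functions $\phi+s-\Delta h$ from the open convex set of functions that are everywhere less than $2M$. The separating functional is nonnegative and annihilates every $\Delta h$. After normalization it is a circulation with $\pi(\phi+s)\ge2M$ on all of $\mathcal W$, a contradiction. ∎

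The next lemma uses the forward–backward martingale decomposition of Lyons and Zheng [16]; see [18] for its use in metric geometry.

**Lemma 4.2 (Diffusive bound).** Let $\pi$ be a circulation, and let $Q:Y\to\mathbb R^m$ satisfy $\|\Delta Q\|\le1$ and
$$|\pi(\alpha_{(Q,P)})|\le\kappa\,\pi(|\Delta P|^2)^{1/2}\qquad\text{for all }P:Y\to\mathbb R^m. \tag{4.1}$$
There is a measure $\mu$ on $Y$, of mass $|\mu|\le2(1+\kappa^2)$, and a Markov kernel $K$ on its support, with $\mu K=\mu$ and $\mu(u)K(u,v)=\pi_{uv}$ for $u\ne v$. The stationary chain $(\xi_t)$ satisfies
$$\mathbb P\big(|Q(\xi_t)-Q(\xi_0)|>6sr\big)\le4e^{-s}\qquad(r,s\ge1,\ t\le sr^2). \tag{4.2}$$

*Proof.* By the Riesz representation theorem there is $\zeta=\Delta\chi$ with $\pi(|\zeta|^2)\le\kappa^2$ and $\pi(\alpha_{(Q,P)})=\pi(\zeta\cdot\Delta P)$ for all $P$. Taking $P$ supported at $u$ and using the circulation property gives
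$$\sum_v\pi_{uv}(\Delta Q-\zeta)(u,v)=\sum_v\pi_{vu}(\Delta Q+\zeta)(u,v). \tag{4.3}$$
Define
$$\mu(u)=\sum_v(\pi_{uv}+\pi_{vu})(1+|\zeta(u,v)|^2).$$
Put $K(u,v)=\pi_{uv}/\mu(u)$ for $v\ne u$, and place the remaining probability at $v=u$. Then $\mu$ is invariant, and the reversed kernel is $K^*(u,v)=\pi_{vu}/\mu(u)$ for $v\ne u$.

Let $\zeta'=\zeta\mathbf 1_{|\zeta|\le r}$ and
$$b(u)=\sum_vK(u,v)(\Delta Q-\zeta')(u,v),\qquad b^*(u)=\sum_vK^*(u,v)(\Delta Q+\zeta')(u,v).$$
By the definition of $\mu$, the corresponding second moments are at most $2$, so $|b|,|b^*|\le\sqrt2$. By (4.3),
$$|b(u)-b^*(u)|\le\sum_v(K+K^*)(u,v)\,|\zeta(u,v)|\mathbf 1_{|\zeta(u,v)|>r}\le1/r .$$
Set
$$D_i=(\Delta Q-\zeta')(\xi_{i-1},\xi_i)-b(\xi_{i-1}),\qquad D_i^*=(\Delta Q+\zeta')(\xi_i,\xi_{i-1})-b^*(\xi_i).$$
These are martingale differences in forward and backward time, respectively. They have norm at most $4r$ and conditional second moments at most $2$. Since $\zeta'$ is antisymmetric, for $t\ge1$ we have
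$$2(Q(\xi_t)-Q(\xi_0))=\sum_{i=1}^tD_i-\sum_{i=1}^tD_i^*+\sum_{i=1}^{t-1}(b-b^*)(\xi_i)+b(\xi_0)-b^*(\xi_t).$$
The terms involving $b$ and $b^*$ contribute at most $t/r+3\le4sr$. By (P), each of the two martingale sums exceeds $4sr$ in norm with probability at most $2e^{-s}$. ∎

### 4.2. Proof of Theorem 2.1

We begin with the correction that does not increase the dimension.

**Proposition 4.1.** Let $Q:Y\to\mathbb R^m$ and $G:Y\to\mathbb R^{2m'}$ satisfy $\|\Delta Q\|\le1$ and $|G(u)-G(v)|\le|Q(u)-Q(v)|$ for all $u,v\in Y$. Then there is $P:Y\to\mathbb R^m$ with
$$\|\Delta P\|\le C\nu,\qquad\alpha_G\approx_{C\nu}\alpha_{(Q,P)} .$$

*Proof.* Fix a circulation $\pi$, and let $\kappa$ be the least constant in (4.1). Suppose first that $\kappa<\infty$. For the chain of Lemma 4.2, write $G_t=G(\xi_t)$ and $a_t=t^{-1}\mathbb E\,\omega(G_0,G_t)$. Taking $r=\sqrt t$ in (4.2) gives $\mathbb E|G_t-G_0|^2\le Ct$. The identity
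$$\omega(G_0,G_t)+\omega(G_t,G_{2t})-\omega(G_0,G_{2t})=\omega(G_t-G_0,G_{2t}-G_t)$$
then gives $|a_t-a_{2t}|\le C$. By stationarity, translating $G$ does not change $a_t$, so $|a_t|\le4^\nu/t$. Summing over dyadic times up to $4^\nu$, we obtain
$$\pi(\alpha_G)=|\mu|\,a_1\le C_1\nu(1+\kappa^2)$$
with an absolute constant $C_1$.

Put $M=4C_1\nu$. The minimum over $P$ of $\pi(|\Delta P|^2/M-\alpha_{(Q,P)})$ is $-M\kappa^2/4$. Hence some $P$ satisfies
$$\pi\big(\alpha_G-\alpha_{(Q,P)}+|\Delta P|^2/M\big)\le C_1\nu .$$
This also holds if $\kappa=\infty$, when the left side is unbounded below. Now apply Lemma 4.1 to the convex set of pairs $(\alpha_G-\alpha_{(Q,P)},s)$ with $s\ge|\Delta P|^2/M$. ∎

The main correction step must avoid the loss of $\nu$, which requires two lemmas. The first combines a multilinear expansion of the kind used in [8] with the Rademacher–Menshov argument.

**Lemma 4.3 (Square function).** On a finite-dimensional Hilbert space, let $T\ge0$ be symmetric and let $U$ be skew-symmetric with $\|U\|\le1/(2\ell)$. Put $\mathcal L=T(I+U)T$ and $Z_\lambda=\mathcal L(\lambda+\mathcal L)^{-1}$. Then
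$$\int_{4^{-\nu}}^1\|Z_\lambda f\|^2\,d\lambda\le C\|Tf\|^2 .$$

*Proof.* Fix $t\in[1,4]$. For $1\le j\le\nu$ put
$$\lambda_j=t4^{-j},\qquad E_j=T^2(\lambda_j+T^2)^{-1},\qquad F_j=\sqrt{\lambda_j}\,T(\lambda_j+T^2)^{-1}.$$
Since $(\lambda_j+\mathcal L)(\lambda_j+T^2)^{-1}T=T(I+UE_j)$, we have
$$\sqrt{\lambda_j}\,Z_{\lambda_j}f=\sum_{i\ge0}F_j(-UE_j)^i\,(I+U)Tf. \tag{4.4}$$
For a sequence of operators $(B_j)_{j\le\nu}$, let $[B_j]=\sup_{\|y\|=1}(\sum_j\|B_jy\|^2)^{1/2}$. The spectral theorem gives $[F_j]\le2$, and clearly $[B_jU]\le\|U\|[B_j]$.

We claim that $[B_jE_j]\le\ell\,[B_j]$. With $E_0=0$ we have $E_0\le E_1\le\dots\le E_\nu\le I$. For an interval $\mathcal I=(a,b]$ put $E_{\mathcal I}=E_b-E_a$. Each interval $(0,j]$ is a disjoint union of dyadic intervals, at most one of each length $1,2,\dots,2^{\ell-1}$. Fix a length, and let $\mathcal I(j)$ be the interval of that length used for $j$, if there is one. Distinct dyadic intervals of one length are disjoint, so
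$$\sum_j\|B_jE_{\mathcal I(j)}y\|^2\le[B_j]^2\sum_{\mathcal I}\|E_{\mathcal I}y\|^2\le[B_j]^2\sum_{\mathcal I}\langle E_{\mathcal I}y,y\rangle\le[B_j]^2\|y\|^2 .$$
The triangle inequality over the $\ell$ lengths proves the claim.

It follows that $[F_j(UE_j)^i]\le2^{1-i}$. By (4.4), $\sum_j\lambda_j\|Z_{\lambda_j}f\|^2\le C\|Tf\|^2$. Integrate this inequality against $dt/t$ over $[1,4]$. ∎

The second lemma shares the entropy $\log|Y|$ among the scales by telescoping the growth of balls, as in [9]. A real matrix $A$ acts on phase space by $(q,p)\mapsto(Aq,Ap)$.

**Lemma 4.4 (Local random projection).** Let $G:Y\to\mathbb R^{2m}$ and $0<\eta\le1$. Put $d(u,v)=|G(u)-G(v)|$, and let $\mathcal E$ be the span of the differences $G(u)-G(v)$. There are a matrix $A$ with at most $C\eta^{-2}\ell^3L$ rows, norms $\|\cdot\|_{u,j}$ on $\mathcal E$ for $u\in Y$ and $1\le j\le\nu$, and weights $\gamma_j(v)\ge0$ with $\sum_j\gamma_j(v)\le6$ for every $v$, such that:

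(a) for all $u,j$ and $a,b\in\mathcal E$,
$$|\omega(Aa,Ab)-\omega(a,b)|+|Aa\cdot Ab-a\cdot b|\le\eta\,(|a|+\|a\|_{u,j})(|b|+\|b\|_{u,j});$$

(b) $\|G(v)-G(u)\|_{u,j}\le d(u,v)$ for all $u,v,j$;

(c) $\|G(v)-G(u)\|_{u,j}^2\le C4^j\gamma_j(v)$ whenever $d(u,v)\le12\ell\,2^j$.

*Proof.* Let $B(v,r)\subset Y$ denote closed balls for $d$. Put $\rho_j=2^j/\nu$, $r_j=12\ell\,2^j$, and
$$g_j(v)=1+\log\frac{|B(v,3r_j)|}{|B(v,\rho_j)|},\qquad\gamma_j(v)=\frac{g_j(v)}{\ell L}+\frac1\nu .$$
Since $3r_j\le\rho_{j+5\ell}$, telescoping gives $\sum_jg_j(v)\le\nu+5\ell\log|Y|$. Hence $\sum_j\gamma_j(v)\le6$.

Fix $j$. Go through $Y$ in order of decreasing $|B(v,\rho_j)|$, and keep a vertex if its distance from every vertex already kept exceeds $2\rho_j$. Every $v$ then has a kept vertex $\hat v$ with $d(v,\hat v)\le2\rho_j$ and $|B(\hat v,\rho_j)|\ge|B(v,\rho_j)|$.

Now fix $u$. For kept vertices $y$ with $d(u,y)\le r_j+2\rho_j$, the balls $B(y,\rho_j)$ are disjoint and lie in $B(u,2r_j)$. The numbers
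$$t_y=1+\log\frac{|B(u,2r_j)|}{|B(y,\rho_j)|}\ge1$$
therefore satisfy $\sum_ye^{-t_y}\le1$. Let $\mathcal A$ consist of the vectors
$$\pm\frac{G(y)-G(u)}{2r_j\sqrt{t_y}}\ \text{ for these }y,\qquad\frac{G(v)-G(v')}{d(v,v')\sqrt L}\ \text{ for }d(v,v')>0 .$$
For a standard Gaussian vector $g$ and $s\ge3$,
$$\mathbb P\Big(\max_{a\in\mathcal A}g\cdot a>s\Big)\le2\sum_ye^{-s^2t_y/2}+|Y|^2e^{-s^2L/2}\le3e^{-s^2/4}.$$
Thus $w(\mathcal A)\le C$. Let $\|\cdot\|_{u,j}$ be the norm with unit ball $\sqrt{\ell^3L}\,\operatorname{conv}\mathcal A$.

Property (b) is immediate. If $d(u,v)\le r_j$, then $B(u,2r_j)\subset B(v,3r_j)$, so $t_{\hat v}\le g_j(v)$. Passing through $G(\hat v)$ gives
$$\|G(v)-G(u)\|_{u,j}\le2r_j\sqrt{\frac{g_j(v)}{\ell^3L}}+2\rho_j,$$
which proves (c).

Finally, the unit ball of $|\cdot|+\|\cdot\|_{u,j}$ has radius at most $1$ and Gaussian width at most $C\sqrt{\ell^3L}$. Let $\Omega'$ be the union of its position and momentum projections. Apply (G) to $\Omega'+\Omega'$ with $s^2=2L$. There are at most $e^L$ pairs $(u,j)$, so one matrix with $C\eta^{-2}\ell^3L$ rows satisfies $\big||Aa|^2-|a|^2\big|\le\eta/2$ on all these sets. Polarization gives (a). ∎

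**Proposition 4.2.** Let $G:Y\to\mathbb R^{2m}$ satisfy $\|\Delta G\|\le1$, and let $0<\delta\le1$. There is a matrix $A$ with at most $C\delta^{-2}\ell^5L$ rows that preserves squared distances in $G(Y)$ within factors $1\pm\delta$, and there is a map $F$ from $Y$ into some finite-dimensional phase space, such that
$$\alpha_G\approx_\delta\alpha_{AG}+\alpha_F,\qquad\|\Delta F\|^2\le\delta .$$

*Proof.* Take $A$ from Lemma 4.4 with $\eta=c\delta/\ell$, where $c$ is small. The statement about distances follows from (a) and (b).

*Step 1: reduction to a sector condition.* The pairs $(\alpha_G-\alpha_{AG}-\alpha_F,|\Delta F|^2)$ form a convex set, as one sees by taking $\sqrt tF\oplus\sqrt{1-t}F'$. We verify the hypothesis of Lemma 4.1 with $M=\delta/2$.

Fix a circulation $\pi$. If $\pi(\alpha_F)>\pi(|\Delta F|^2)$ for some $F$, a large multiple of $F$ works. Otherwise, testing with $F=(tQ,\pm P/t)$ and optimizing over $t$ gives
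$$|\pi(\alpha_{(Q,P)})|\le2\,\pi(|\Delta Q|^2)^{1/2}\pi(|\Delta P|^2)^{1/2}\qquad\text{for all }Q,P. \tag{4.5}$$
This is the sector condition of [23]. We show that in this case $F=0$ works, that is, $\pi(\alpha_G-\alpha_{AG})\le\delta/2$.

*Step 2: a formula for the defect.* Put $\theta=1/(4\ell)$ and $\pi'_{uv}=\frac{1+\theta}2\pi_{uv}+\frac{1-\theta}2\pi_{vu}$. The circulation $\pi'$ agrees with $\pi$ on symmetric functions and with $\theta\pi$ on antisymmetric ones. By (4.5), Lemma 4.2 applies to $\pi'$ with $Q=G$ and $\kappa=1$. It gives $\mu$, $K$ and $(\xi_t)$, with $|\mu|\le4$.

Let $\mathcal L=I-K$ on $L^2(\mu)$. For scalar functions $f,g$,
$$\langle f,\mathcal Lg\rangle=\tfrac12\pi(\Delta f\,\Delta g)-\tfrac\theta2\pi(\alpha_{(f,g)}).$$
By (4.5), we can write $\mathcal L=T(I+U)T$ as in Lemma 4.3, with $\|Tf\|^2=\frac12\pi(|\Delta f|^2)$ and $\|U\|\le2\theta$. Expanding the resolvent in powers of $K$ gives
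$$Z_\lambda G(u)=\mathbb E\,[G(u)-G(\xi_\tau)\mid\xi_0=u]\in\mathcal E, \tag{4.6}$$
where $\tau$ is independent of the chain and $\mathbb P(\tau\ge t)=(1+\lambda)^{-t}$ for $t=0,1,\dots$. The adjoint $Z_\lambda^*$ is given by the same formula for the reversed chain.

Since $\frac d{d\lambda}(\lambda Z_\lambda)=Z_\lambda^2$, we have $\mathcal L=\int_0^\infty Z_\lambda^2\,d\lambda$. Writing $\beta(a,b)=\omega(a,b)-\omega(Aa,Ab)$, we obtain
$$\begin{aligned}\theta\,\pi(\alpha_G-\alpha_{AG})&=-\sum_u\mu(u)\,\beta(G(u),\mathcal LG(u))\\&=-\int_0^\infty\sum_u\mu(u)\,\beta(Z_\lambda^*G(u),Z_\lambda G(u))\,d\lambda .\end{aligned} \tag{4.7}$$

*Step 3: summation over scales.* Let $j(\lambda)=j$ for $\lambda\in(4^{-j},4^{1-j}]$ and $1\le j\le\nu$, and let $j(\lambda)=1$ otherwise. We claim that
$$\int_0^\infty\sum_u\mu(u)\Big(|Z_\lambda G(u)|^2+\|Z_\lambda G(u)\|_{u,j(\lambda)}^2\Big)\,d\lambda\le C. \tag{4.8}$$

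By (4.6), (b) and $\mathbb E\tau=1/\lambda$, both norms are at most $\min(1/\lambda,2^\nu)$. This handles $\lambda>1$ and $\lambda\le4^{-\nu}$. In the remaining range, the first term is bounded by Lemma 4.3, applied to each coordinate of $G$.

For the second term, fix $j$ and $\lambda\in(4^{-j},4^{1-j}]$, and write $D=d(\xi_0,\xi_\tau)$. We have $\mathbb P(\tau>s4^j)\le2^{-s}$. Hence (4.2), with $r=2^j$, gives
$$\mathbb P(D>6s2^j)\le5\cdot2^{-s}\qquad(s\ge1).$$
In particular $\mathbb ED^4\le C16^j$. Taking $s=2\ell$ and using the Cauchy–Schwarz inequality, we get
$$\mathbb E\big[D^2\mathbf 1_{D>12\ell2^j}\big]\le C4^j2^{-\ell}\le C4^j/\nu .$$
By Jensen's inequality, (b), (c) and stationarity,
$$\sum_u\mu(u)\|Z_\lambda G(u)\|_{u,j}^2\le4\,\mathbb E\|G(\xi_\tau)-G(\xi_0)\|_{\xi_0,j}^2\le C4^j\big(\mathbb E\gamma_j(\xi_0)+1/\nu\big).$$
The $j$th interval has length $3\cdot4^{-j}$, and $\sum_j\gamma_j\le6$. This proves (4.8).

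The same argument proves (4.8) for $Z_\lambda^*$, because $\mathcal L^*=T(I-U)T$ and (4.2) is invariant under time reversal. Inserting (a) into (4.7) and using the Cauchy–Schwarz inequality, we conclude that
$$|\pi(\alpha_G-\alpha_{AG})|\le C\eta/\theta\le\delta/2$$
when $c$ is small enough. ∎

We now specify the graph. Given $X$ as in Theorem 2.1, join each pair $x,y$ by a separate path with $\lceil|x-y|\rceil$ edges. Let $z:Y\to\mathbb R^{2n}$ place the vertices of this path at equal intervals on the segment $[x,y]$. Then $\|\Delta z\|\le1$, $|Y|\le N^2R$, and we may take $\nu=\lceil\log_2(4R)\rceil$. Thus
$$L\le C\log(NR),\qquad\ell\le C\log\log R .$$

Let $x=y_0,\dots,y_m=y$ be one of these paths, so that $m\le2|x-y|$. Every map $F$ from $Y$ to a phase space satisfies $|F(x)-F(y)|\le2\|\Delta F\|\,|x-y|$ and
$$\Big|\sum_i\alpha_F(y_{i-1},y_i)-\alpha_F(x,y)\Big|=\Big|\sum_i\omega\big(F(y_{i-1})-F(x),\Delta F(y_{i-1},y_i)\big)\Big|\le2\|\Delta F\|^2|x-y|^2. \tag{4.9}$$
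The left side vanishes if $F$ is a linear image of $z$.

*Proof of Theorem 2.1.* Proposition 4.2, applied to $z$, gives $A_0$ and $G_1$ with
$$\alpha_z\approx_\delta\alpha_{A_0z}+\alpha_{G_1},\qquad\|\Delta G_1\|^2\le\delta .$$
Put $\delta_i=2^{1-i}\delta$. For $i=1,\dots,\ell$, apply the proposition with accuracy $1/2$ to $G_i/\sqrt{\delta_i}$. This gives matrices $A_i$ with at most $C\ell^5L$ rows, and maps $G_{i+1}$, such that
$$\alpha_{G_i}\approx_{\delta_{i+1}}\alpha_{A_iG_i}+\alpha_{G_{i+1}},\qquad\|\Delta(A_iG_i)\|^2\le2\delta_i,\qquad\|\Delta G_{i+1}\|^2\le\delta_{i+1}.$$

The last remainder $G=G_{\ell+1}$ satisfies $\|\Delta G\|\le\rho:=\sqrt{\delta/\nu}$. By (G), there is a linear map $B$ into a space of dimension at most $CL$ with $|a|\le|Ba|\le2|a|$ for all differences $a$ of points of $G(Y)$. Apply Proposition 4.1 to $Q=BG/(2\rho)$ and $G/(2\rho)$, and set
$$F_*=2\rho\,(\sqrt\nu\,Q,\ P/\sqrt\nu).$$
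Then $\|\Delta F_*\|^2\le C\delta$ and $\alpha_G\approx_{C\delta}\alpha_{F_*}$.

Let $F=A_1G_1\oplus\dots\oplus A_\ell G_\ell\oplus F_*$ and $f=A_0z\oplus F$. The target of $f$ has dimension at most $C\ell^5L(\delta^{-2}+\ell)$. Summing the estimates above gives $\|\Delta F\|^2\le C\delta$ and $\alpha_z\approx_{C\delta}\alpha_f$.

It follows that $f$ preserves squared distances in $X$ within factors $1\pm C\delta$. Summing the action estimate along paths, and using (4.9) and $|x-y|\ge1$, gives $\alpha_f\sim_{C\delta}\alpha_{\rm id}$ on $X$. Replace $\delta$ by $\delta/C$. ∎

### 4.3. Proof of Theorem 3.1

*Proof.* Conjugating a shear by a dilation preserves the bound on its Hessian. We therefore dilate $\mathcal K$ by $R=1/\varepsilon$, and let $X$ be a maximal $1$-separated subset. Then $\log|X|\le H(\varepsilon)$.

It suffices to construct six shears with bounded Hessians such that $\mathcal T^{-1}(X)\subset\iota(\mathbb R^{2k})$. Indeed, $\sigma\circ\sigma^+$ is then $C$-Lipschitz and fixes $X$, and every data point is within distance $1$ of $X$. If $|X|=1$, translations suffice. Otherwise, let $Y$ and $z$ be as in Section 4.2.

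*Step 1: latent coordinates.* Let $f$ be given by Theorem 2.1 with $\delta=1/2$. Regarding $f$ as a real vector-valued map, put
$$(Q,P)=f\oplus(f,0)\oplus(0,f).$$
The last two summands have zero action. So $Q$ and $P$ are each $C$-bi-Lipschitz on $X$, and $\alpha_{(Q,P)}\sim_1\alpha_{\rm id}$. By (3.1) we may assume that $Q$ and $P$ have at most $k/2$ components. We pad them with zeros to obtain maps into $\mathbb R^k$.

*Step 2: two linear shears.* Write vectors of $\mathbb R^n$ as $v=(v',v'')\in\mathbb R^k\times\mathbb R^{n-k}$. We first make the data vary slowly in the primed coordinates. All inequalities in this step refer to differences $x=(q,p)$ of points of $z(Y)$. By (3.1), $k\ge CL$ and $n\ge4k$, so (J) can be applied to all these differences at once.

Let $S_0=2\Pi-I$, where $\Pi$ is a random projection of rank $\lfloor n/2\rfloor$. By (J) we can arrange that $|v\cdot S_0v|\le|v|^2/4$ for $v=p\pm q$. By polarization, $u=p+S_0q$ satisfies
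$$\tfrac34|x|^2\le|u|^2\le\tfrac54|x|^2 .$$
Next let $S$ be a symmetric orthogonal matrix that exchanges $\mathbb R^k\times\{0\}$ with a random $k$-dimensional subspace of $\{0\}\times\mathbb R^{n-k}$. By (J) we can arrange that $|(Sv)'|^2\le\frac{2k}{n-k}|v|^2$ for $v=u$ and $v=q$.

Put $a=-Su$ and $b=Sq$. The linear map $x\mapsto(a,b)$ is symplectic, and
$$\tfrac12|x|\le|a''|\le2|x|,\qquad|(a',b')|\le\eta\,|a''|,\qquad\eta^2=24k/n. \tag{4.10}$$
The first two shears of the encoder have the symmetric matrices $S_0+S$ and $-S$:
$$(q,p)\longmapsto(q,\,u+Sq)\longmapsto(a,\,u+Sq).$$

*Step 3: transferring the action of the primed coordinates.* Regard $a$ and $b$ as functions on $Y$. By (4.10), Proposition 4.1 applies to $a''/2$ and $(a',b')/(2\eta)$. After rescaling, it gives $w:Y\to\mathbb R^{n-k}$ with
$$\|\Delta w\|\le C\eta^2\nu,\qquad\alpha_{(a',b')}\approx_{C\eta^2\nu}\alpha_{(a'',w)} .$$
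The second condition in (3.1) gives $\eta^2\nu\le C$. So $w$ is $C$-Lipschitz on $X$, and (4.9) gives $\alpha_{(a',b')}\sim_C\alpha_{(a'',w)}$ there.

For a sufficiently large absolute constant $C_2$, the map $\tilde b=b''+w+C_2a''$ is $C$-bi-Lipschitz on $X$. Since $\alpha_{(a'',a'')}=0$,
$$\alpha_{(a'',\tilde b)}=\alpha_{(a'',b'')}+\alpha_{(a'',w)}\sim_C\alpha_{(a,b)}=\alpha_{\rm id}.$$

*Step 4: four nonlinear shears.* Consider the following maps on $X$, with a semicolon separating positions from momenta:
$$(a;\,u+Sq)\ \to\ (a',a'';\,0,\tilde b)\ \to\ (Q,a'';\,0,\tilde b)\ \to\ (Q,a'';\,P,0)\ \to\ (Q,0;\,P,0).$$
Each is $C$-Lipschitz and has action $\sim_C\alpha_{\rm id}$. The arrows alternately keep the positions and the momenta fixed, and in each case the fixed half is $C$-bi-Lipschitz. By Lemma 2.2, each arrow is realized by a smooth shear with Hessian bounded by $C$.

Together with Step 2, these are six alternating shears, of which the first changes the momenta. We take them as $\mathcal S_6^{-1},\dots,\mathcal S_1^{-1}$. Then $\mathcal T^{-1}=\iota\circ(Q,P)$ on $X$. ∎

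### 4.4. Proof of Theorem 3.2

*Proof.* For large $n$, projection onto the first $n$ coordinate pairs moves each point of $\mathcal K$ by at most $\varepsilon$. It does not increase $H$. Theorem 3.1 therefore gives a stable SpAE with error $C\varepsilon$ whenever the first condition in (3.1) holds. Solving that condition for $\varepsilon$ gives part 3 and the upper bound in part 2.

For the remaining claims we use a volume argument, as in [7]. Let $(E,D)$ be a $\gamma$-Lipschitz autoencoder with $m$ latent variables and error at most $\varepsilon$. Points at distance at least $3\varepsilon$ have codes at distance at least $\varepsilon/\gamma$. Points within $b\varepsilon$ of a given point of $\mathcal K$ have codes in a ball of radius $\gamma b\varepsilon$. Hence, for every $b\ge3$,
$$H(3\varepsilon)\le H(b\varepsilon)+m\log(1+2b\gamma^2).$$
With $b=2/\varepsilon$ this gives $H(3\varepsilon)\le m\log(5\gamma^2/\varepsilon)$. Part 1 follows by applying Theorem 3.1 at accuracy $3\varepsilon$.

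In part 2 we can fix $b$ so that $H(b\varepsilon)\le H(3\varepsilon)/2$ for all small $\varepsilon$. Then $m\ge c_{\mathcal K,\gamma}\varepsilon^{-1/s}$, which gives the lower bound. ∎

### 4.5. Proof of Theorem 3.3

*Proof.* We keep the dilation and notation of Section 4.3, so that $\sigma^+=(Q,P)$ on $X$. All constants below, including those implicit in $\sim$, depend only on $\Lambda$.

Let $\mathcal K'=\{x\in\mathcal K:\varphi(x)\in\mathcal K\}$, and let $X'$ be a maximal $4\Lambda$-separated subset of $\mathcal K'$. Choose maps $e_1,e_2:X'\to X$ with $|e_1(x)-x|\le1$ and $|e_2(x)-\varphi(x)|\le1$. Both are $2\Lambda$-bi-Lipschitz. For any maps $g,u$,
$$(\alpha_{g+u}-\alpha_g)(x,y)=\Delta[\omega(g,u)](x,y)-\omega\big(\Delta g(x,y),u(x)+u(y)\big)+\alpha_u(x,y).$$
Hence, on the separated set $X'$, a bounded perturbation of a Lipschitz map has equivalent action. Together with Lemma 2.1, this gives
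$$\alpha_{e_1}\sim\alpha_{\rm id}\sim\alpha_\varphi\sim\alpha_{e_2}.$$

Put $(Q_i,P_i)=(Q,P)\circ e_i$, without the zero padding. These two maps have equivalent actions, and each of $Q_1,P_1,Q_2,P_2$ is bi-Lipschitz. They have at most $k/2$ components, so the latent space has room for the sequence
$$\begin{aligned}(Q_1,0;P_1,0)&\to(Q_1,Q_2;P_1,0)\to(Q_1,Q_2;0,P_2)\\&\to(Q_2,Q_2;0,P_2)\to(Q_2,Q_2;P_2,0)\to(Q_2,0;P_2,0).\end{aligned}$$
Lemma 2.2 realizes each arrow by a shear with bounded Hessian. Their composition $\psi$ satisfies $\psi\circ\sigma^+\circ e_1=\sigma^+\circ e_2$ on $X'$.

Every point of $\mathcal K'$ is within $4\Lambda$ of $X'$, and $\psi$, $\sigma^+$ and $\varphi$ are Lipschitz. After undoing the dilation, we obtain
$$|\psi(\sigma^+(x))-\sigma^+(\varphi(x))|\le C_\Lambda\varepsilon\qquad(x\in\mathcal K').$$
The errors $d_m=|\psi^m(\sigma^+(x))-\sigma^+(\varphi^m(x))|$ therefore satisfy $d_0=0$ and $d_m\le C_\Lambda(d_{m-1}+\varepsilon)$. Applying $\sigma$, using Theorem 3.1, and enlarging $C_\Lambda$ completes the proof. ∎

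## 5. Conclusion

We have shown that an exactly symplectic autoencoder with six well-conditioned layers can compress an arbitrary compact set to a latent dimension close to its metric entropy. For sets with power-law entropy, the symplectic constraint changes the optimal stable convergence rate by at most a power of $\log\log k$. The same latent space carries a well-conditioned symplectic model of the dynamics.

Several questions remain. We do not know whether the dependence on $R$ in Theorem 2.1, or the second condition in (3.1), can be removed. The results do not bound the widths of the potential networks, and they do not show that training finds these potentials. Finally, Theorem 3.3 concerns a latent symplectic map. An analogous estimate for the Galerkin model, obtained by composing the Hamiltonian with $\sigma$, appears to require control of higher derivatives of the decoder.
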